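# Weisfeiler–Lehman pays for Events: A Size Analysis for Continuous-Time Dynamic Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static Graph Neural Network (GNN) followed by a recurrent update can approximate every dynamic system that respects the 1-Weisfeiler–Lehman (1-WL) test, both on snapshot sequences and on continuous-time event streams. We determine how large such a network has to be. On snapshot sequences, polynomial overhead always suffices. On event streams with $N$ nodes, we construct a system with four states and polynomial size whose approximation requires $2^{\Omega(N^2)}$ operations per step, even with exact real arithmetic and an arbitrary message-passing encoder. The bound is unconditional and has the optimal order in the exponent. A polynomial-size network that feeds its states back into message passing solves the same task without error. For streams of polynomial length, we prove that polynomial-size networks approximate all tractable targets respecting 1-WL if and only if all disjoint NP pairs have polynomial-size separating circuits. The latter would give polynomial-size circuits for factoring.

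**Keywords:** Dynamic Graph Neural Network · Continuous-Time Dynamic Graphs · Universal Approximation · Size Lower Bounds · Weisfeiler–Lehman Test

## 1 Introduction

The 1-WL test describes which graphs a message-passing GNN can tell apart [14,20]. On static graphs, it is also the only obstacle to efficient computation. Otto [15] showed that a graph with prescribed 1-WL colors can be constructed in polynomial time. Rosenbluth and Grohe [16] proved that recurrent GNNs simulate every algorithm respecting these colors with polynomial overhead.

For dynamic graphs, universal approximation was established in discrete time by Beddar-Wiesing et al. [2] and in continuous time by Beddar-Wiesing and Moallemy-Oureh [3]. The continuous-time dynamic GNN (CGNN) of [3] needs only a one-dimensional state, which suggests a compact model. However, the size of its update function is not bounded there, and efficiency differences between equally expressive models are left open. Other comparisons of temporal architectures [7,17,18] exhibit functions that the weaker model cannot represent at all, and the capacity bounds of [13] concern static graphs. To our knowledge, no superpolynomial size gap between temporal GNN architectures was known for a function that both can represent.

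In this paper, we determine the cost of universality. With the model of Sec. 2, we first show in Sec. 3 that the cost is polynomial in discrete time (Thm. 1). In Sec. 4, we prove that it is $2^{\Theta(N^2)}$ in continuous time, and we separate CGNNs exponentially from networks with state feedback (Thms. 2 and 3). We then characterize the case of polynomially long streams (Thm. 4). Sec. 5 discusses consequences and limitations.

The two settings differ for the following reason. Between two arbitrary snapshots, a graph may be exchanged for a 1-WL equivalent one without notice. A single event is too small for such an exchange. Hence, colors observed at different times constrain the same hidden structure, and a target may depend on that structure while respecting 1-WL.

The proofs borrow several ideas. One is the index problem from communication complexity [12], applied to finite-precision recurrent networks in [4]. The others are simulation in zero-knowledge proofs [8] and the distinction between invariants and normal forms [5].

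| Notation | Meaning |
|---|---|
| $[n]$, $[n]_0$ | $\{1,\dots,n\}$, $\{0,\dots,n\}$ |
| $N$, $T$ | bound on the number of nodes, number of steps |
| $\mathbf T_v(g)$ | unfolding tree of $v$ in $g$ |
| $\tau_v(G)$ | sequence of the unfolding trees of $v$ in $G$ |
| $\perp$ | value for an absent node |

## 2 Foundations

This section fixes the inputs, the targets and the networks, together with their sizes. Graphs are simple and undirected, have nodes in $[N]$, and carry node attributes in $[2N]_0$.

**Definition 1 (Dynamic Graphs).** A *discrete-time dynamic graph* (DDG) of *horizon* $T$ is a sequence $G=(g_0,\dots,g_T)$ of graphs, called snapshots. It is a *continuous-time dynamic graph* (CDG) if each $g_i$ arises from $g_{i-1}$ by one *event*. An event adds or deletes one edge or one isolated node, changes one attribute, or is empty.

Our targets ignore timestamps. In the lower bounds we take $t_i=i$ and allow the network to depend on $i$.

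**Definition 2 (Preserving Targets).** The tree $\mathbf T_v^{(0)}(g)$ is the attribute of $v$. The tree $\mathbf T_v^{(d)}(g)$ consists of this attribute and the multiset of the trees $\mathbf T_u^{(d-1)}(g)$ of the neighbors $u$, paired with edge labels if there are any. The *unfolding tree* $\mathbf T_v(g)$ collects all depths, and it is $\perp$ if $v$ is absent. The *trace* of $v$ is
$$\tau_v(G)=(\mathbf T_v(g_0),\dots,\mathbf T_v(g_T)).$$
A target $F(G,v)\in\{0,1\}$ is *preserving* on a domain if, on that domain, it is a function of $\tau_v(G)$.

On CDGs, this is the condition in [3, Prop. 1] under which the approximation theorems [3, Thms. 3 and 4] apply. We always require it on *all* CDGs with the given $N$.

**Definition 3 (Dynamic System).** A *dynamic system* starts in a fixed state $s_{-1}$ and computes
$$s_i=f\bigl(s_{i-1},h(g_i,v)\bigr),\qquad F(G,v)=r(s_T),$$
where $h,f,r$ are Boolean circuits. Its *size* is their total size.

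**Definition 4 (CGNN).** A static GNN, written $\mathtt{SGNN}$, starts from the node attributes. Each layer updates the embedding of a node from its old embedding and the multiset of the embeddings of its neighbors. Absent nodes receive $\perp$. A *CGNN* starts all nodes in a common state and computes
$$\mathbf q_u(i)=f_i\bigl(\mathbf q_u(i-1),\mathtt{SGNN}(g_i)_u\bigr)\in\mathbb R^s,\qquad \varphi(G,v)=\mathtt{READOUT}(v,\mathbf Q(T)),$$
where $\mathbf Q(T)$ stacks the states of all nodes. It is *correct* on $(G,v)$ if $|\varphi(G,v)-F(G,v)|<1/2$. In a *feedback CGNN*, the $\mathtt{SGNN}$ also receives $\mathbf q_u(i-1)$ as an input feature of $u$.

**Definition 5 (Network Size).** If all components of a network are Boolean circuits, their total size is its *Boolean size*. A CGNN has *real size* at most $S$ if $s\le S$ and each $f_i$, as well as $\mathtt{READOUT}$, is a loop-free program with at most $S$ instructions. The instructions are $+,-,\times,/,\exp$ and branching on comparisons. They operate on exact reals and may use arbitrary real constants.

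Real size covers ReLU, sigmoid, tanh and softmax networks, including GRUs and LSTMs. It charges nothing for the $\mathtt{SGNN}$. Our upper bounds concern Boolean size and thus carry over to ReLU networks. The CGNNs in these upper bounds use a single update function and read only the state of $v$.

## 3 Preliminaries

We collect three known tools and then settle the discrete-time case. A partition of the nodes is *equitable* if nodes in one class have the same attribute and the same number of neighbors in each class, counted separately for each edge label. These attributes and numbers are its *parameters*.

**Lemma 1 (Equitable Partitions).** *If two graphs have equitable partitions with the same parameters, then nodes in corresponding classes have the same unfolding tree and the same embedding under every $\mathtt{SGNN}$.*

*Proof.* By induction on the depth, the tree of a node depends only on its class and the parameters. The same induction applies to the layers. ∎

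The next lemma is a form of Otto's inversion [15], see also [16], combined with compressed unfolding trees [19]. We prove the version we need.

**Lemma 2 (Static Inversion).** *Consider graphs with at most $N$ nodes and with node and edge labels of $\ell$ bits. There is a polynomial-time computable $\mathtt{SGNN}$ of Boolean size $\mathrm{poly}(N,\ell)$ that outputs at each node $v$ of $g$ a graph $\hat g$ with*
$$\mathbf T_1(\hat g)=\mathbf T_v(g).$$
*No node label or edge label occurs more often in $\hat g$ than in $g$.*

*Proof.* Store an unfolding tree as a canonically ordered acyclic graph with one vertex per distinct subtree. There are at most $N$ such subtrees of each depth, so merging, truncating and comparing take polynomial time. Thus $2N$ layers compute $\mathbf T_v^{(2N)}$.

This tree determines the set of trees $\mathbf T_u^{(N+1)}$ for $u$ in the component of $v$. Color refinement stabilizes within $N$ rounds. Hence the trees of depth $N$ define an equitable partition $C_1,\dots,C_p$ of the component, and those of depth $N+1$ give its parameters. Let $d_{ij}^a$ count the edges with label $a$ from a node of $C_i$ into $C_j$. We seek positive integers $n_i$ with
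$$n_id_{ij}^a=n_jd_{ji}^a,\qquad \sum_a d_{ij}^a\le n_j,\qquad \sum_a d_{ii}^a\le n_i-1,\qquad n_id_{ii}^a\ \text{even}.$$
The sizes $|C_i|$ are a solution, and by connectivity all solutions are proportional. We find the smallest one by trying $n_1=1,\dots,N$.

It remains to place edges on classes of these sizes. For $i\ne j$, put $\gamma=\gcd(n_i,n_j)$ and number the nodes in both classes. The pairs $(x,y)$ with a fixed value of $x-y \bmod\gamma$ form a biregular graph with degrees $n_j/\gamma$ and $n_i/\gamma$. Each $d_{ij}^a$ is a multiple of $n_j/\gamma$, so we can assign the required number of these $\gamma$ disjoint graphs to each label.

Inside a class, we decompose the complete graph into perfect matchings if $n_i$ is even. If $n_i$ is odd, all $d_{ii}^a$ are even and we use the circulant 2-factors. Finally, we give the name $1$ to a node in the class of $v$. Lem. 1 yields the equality of trees. Compared with the component of $v$, all label counts are multiplied by $n_1/|C_1|\le1$. ∎

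We call $\hat g$ the *code* of $\mathbf T_v(g)$. It depends only on this tree and determines it. The code of $\perp$ is the empty graph.

**Lemma 3 (VC Dimension of Real Programs, from [11] and [1, Thm. 8.14]).** *Let $\Psi:\mathbb R^p\times\mathbb R^q\to\{0,1\}$ be computed with at most $t$ operations of the kinds in Def. 5. Then $\{\Psi(a,\cdot):a\in\mathbb R^p\}$ has VC dimension $O(p^2t^2)$.*

The bound does not depend on $q$, so real constants can be supplied as further coordinates of the second argument.

**Theorem 1 (Efficient Universality in Discrete Time).** *Every dynamic system of size $S$ that is preserving on DDGs is computed exactly, for all horizons, by one CGNN of Boolean size $S+\mathrm{poly}(N)$.*

*Proof.* Let the $\mathtt{SGNN}$ output the code $\hat g_i$. Update the state by $q\mapsto f(q,h(\hat g_i,1))$ and read it out by $r$. The result is $F(\hat G,1)$ for $\hat G=(\hat g_0,\dots,\hat g_T)$. Since $\hat G$ is a DDG with $\tau_1(\hat G)=\tau_v(G)$, this equals $F(G,v)$. ∎

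This argument fails for events, because $\hat G$ need not be a CDG. We now show that the statement fails as well.

## 4 The Size of Universal CGNNs

### 4.1 Streams of Arbitrary Length

Our target reports whether two parts of the graph have ever been isomorphic. It withholds the answer until 1-WL can identify both parts.

**Definition 6 (Comparison System).** Fix $n\le(N-1)/2$, $m\ge1$ and an isomorphism-closed class $\mathcal C$ of unattributed graphs. A node is *public* if its attribute lies in $[n]$, and *sealed* if it lies in $\{n+1,\dots,2n+2\}$. The values $2n+1$ and $2n+2$ are called *blank* and *marked*. Let $P(g)$ and $K(g)$ be the unattributed graphs induced by the public and the sealed nodes, respectively.

- The pair $(g,v)$ is *well-formed* if $v$ has attribute $0$ and degree $N-1$, each value in $[n]$ occurs exactly once, and $K(g)$ has exactly $n$ nodes and $m$ edges.
- The graph $g$ is *open* if all values $n+1,\dots,2n$ occur.
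- The graph $g$ *matches* if $K(g)\in\mathcal C$ and $P(g)\cong K(g)$.

We set $F(G,v)=1$ if and only if all pairs $(g_i,v)$ are well-formed, some $g_i$ matches, and $g_T$ is open.

**Lemma 4 (Preservation).** *The comparison system has four states and is preserving on CDGs.*

*Proof.* Let $h$ evaluate the three properties. The states are "ill-formed at some time", "no match yet", "matched and currently open", and "matched and currently not open".

The tree $\mathbf T_v^{(2)}(g)$ shows the attribute and the degree of $v$. If the degree is $N-1$, it lists every other node once, with its attribute and the attributes of its neighbors. It therefore determines whether $(g,v)$ is well-formed. If so, it also determines whether $g$ is open, the isomorphism type of $P(g)$, and, for open $g$, the isomorphism type of $K(g)$.

Consider one event between two well-formed snapshots. It cannot add or delete a node. It cannot change the set of sealed nodes or the edges among them, since this would change one of the counts $n$ and $m$. Hence $K(g_i)=K(g_T)$ for all $i$ whenever all snapshots are well-formed. If $g_T$ is also open, the trace determines which snapshots match. In all other cases $F=0$. ∎

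Next, we define the hard inputs. Let $K_1,\dots,K_M\in\mathcal C$ be pairwise non-isomorphic graphs with $m$ edges on a common set of $n$ nodes. Fix a list of distinct nodes of this set, called *probes*.

For $k\in[M]$ and $y\in\{0,1\}^M$, the CDG $G(k,y)$ starts with the disjoint union of a blank copy of $K_k$, $n$ isolated public nodes with distinct attributes, and $N-2n-1$ isolated nodes of attribute $0$. A node $v$ of attribute $0$ is joined to all of them. The events come in three phases.

1. Each probe in turn is marked and made blank again.
2. For $j=1,\dots,M$, the edges of a copy of $K_j$ are inserted on the public nodes and then deleted in reverse order. If $y_j=0$, the last insertion and the first deletion are replaced by empty events.
3. The sealed nodes receive the attributes $n+1,\dots,2n$ in a fixed order.

The horizon is at most $3n+2mM\le N^2M$. The public graph has $m$ edges only when it is a complete copy of some $K_j$ with $y_j=1$. Therefore
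$$F(G(k,y),v)=y_k. \tag{1}$$
We draw $k$ and $y$ uniformly and independently.

**Lemma 5 (Cost of Confusing $M$ Graphs).** *Suppose that, until the end of Phase 2, no node embedding depends on $k$. Then a CGNN that is correct with probability at least $2/3$ has real size $\Omega(M^{1/4}N^{-3/2})$. If its node states consist of $s$ bits, then $Ns\ge M/50-3$.*

*Proof.* The matrix $\mathbf Q_y$ of states after Phase 2 depends only on $y$. The snapshots in Phase 3 depend only on $k$, and so does the list $\mathbf H_k$ of their embeddings. Rounded at $1/2$, the output thus has the form $\Psi(\mathbf Q_y,\mathbf H_k)$.

Consider the answer vector $(\Psi(\mathbf Q_y,\mathbf H_k))_{k\in[M]}$. By (1), it agrees with $y$ in an expected fraction of at least $2/3$ of the positions. Hence it agrees in at least $3M/5$ positions with probability at least $1/6$. By Hoeffding's inequality, a fixed vector does so with probability at most $e^{-M/50}$. There are therefore at least $e^{M/50}/6$ distinct answer vectors, and at least as many matrices $\mathbf Q_y$. This proves the bound on $Ns$.

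Let $D$ be the VC dimension of $\{\Psi(\mathbf Q,\cdot)\}_{\mathbf Q}$. The Sauer–Shelah lemma gives
$$\sum_{i\le D}\binom Mi\ge \frac{e^{M/50}}6,$$
so $D=\Omega(M)$ for large $M$. For real size $S$, the matrix $\mathbf Q$ has at most $NS$ entries. The function $\Psi$ performs $n$ updates at each of $N$ nodes and one readout, which takes $O(N^2S)$ operations. Lem. 3 yields $D=O(N^6S^4)$, and the claim follows. For bounded $M$ it is trivial. ∎

It remains to find many graphs that look alike in each single snapshot, but differ once the probes are remembered.

**Theorem 2 (Exponential Lower Bound).** *There is a constant $c>0$ such that for every sufficiently large $N$ there is a dynamic system with four states and size $\mathrm{poly}(N)$ that is preserving on CDGs and has the following property. For every $M\le2^{cN^2}$, there is a distribution on inputs of horizon at most $N^2M$ under which:*

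1. *Every CGNN that is correct with probability at least $2/3$ has real size $\Omega(M^{1/4}N^{-3/2})$. With states of $s$ bits, it has $Ns\ge M/50-3$.*
2. *A feedback CGNN of Boolean size $\mathrm{poly}(N)$, independent of $M$, is always correct.*

*In particular, approximation in probability can require real size $2^{\Omega(N^2)}$.*

*Proof.* **The graphs.** Choose the largest $d$ with $n:=2^d+3d+1\le(N-1)/2$. We may assume $d\ge4$. The cube $X=\{0,1\}^d$ consists of $\rho=2^{d-1}=\Theta(N)$ pairs of antipodal points. For a $\rho/4$-regular graph $R$ on these pairs, define $K_R$ as follows.

- Two points of $X$ are adjacent if their pairs are adjacent in $R$.
- For $j\in[d]$ and $\varepsilon\in\{0,1\}$, a hub $a_j^\varepsilon$ is adjacent to all $u\in X$ with $u_j=\varepsilon$.
- There is a path $p_0p_1\cdots p_d$, and each $p_j$ with $j\ge1$ is adjacent to $a_j^0$ and $a_j^1$.

All $K_R$ have $n$ nodes and the same number $m$ of edges. Every binary square matrix $B$ of order $\rho/4$, with entrywise complement $\bar B$, gives a suitable bipartite $R$ with biadjacency matrix
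$$\begin{pmatrix}B&\bar B\\ \bar B&B\end{pmatrix}.$$
Thus at least $2^{\rho^2/16}/n!=2^{\Omega(N^2)}$ of the $K_R$ are pairwise non-isomorphic. Take $M$ of them, with probes $a_1^0,\dots,a_d^0$.

**The system.** Let $\mathcal C$ consist of the graphs in which giving one suitable node a unique color makes color refinement separate all nodes. Membership in $\mathcal C$ is decidable in polynomial time. So is isomorphism with a member of $\mathcal C$: try all images of that node, refine, and check the resulting bijection. Hence the comparison system has polynomial size, and Lem. 4 applies.

In $K_R$, the path consists of the nodes of degree at most four, and only $p_0$ has degree one. Color refinement therefore singles out each $p_j$ and each pair of hubs. A unique color on one point of $X$ splits every pair of hubs, and the hubs then separate all points. Thus $K_R\in\mathcal C$.

**Part 1.** Take a snapshot up to the end of Phase 2, and choose $j$ such that no node other than $a_j^0$ is marked. Partition $X$ into the halves $u_j=0$ and $u_j=1$. Let each pair $\{a_i^0,a_i^1\}$ with $i\ne j$ be a class, and let all other nodes be singletons.

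Every antipodal pair meets both halves, so each point has $\rho/4$ neighbors in each half. For $i\neq j$, each point has one neighbor in $\{a_i^0,a_i^1\}$, and each of these hubs has $2^{d-2}$ neighbors in each half. Every singleton is adjacent to all or none of any class. The partition is therefore equitable, and neither its classes nor its parameters depend on $R$. Lems. 1 and 5 give the bounds.

**Part 2.** Using a counter that stops after Phase 1, each node stores the codes of its unfolding trees during that phase. We call this list its *name*. Distinct sealed nodes have distinct names. Indeed, the path nodes and the hub pairs are singled out as above, the mark separates the two hubs of a pair, and a point $u$ sees the $j$-th mark on a neighbor exactly if $u_j=0$. Public nodes are distinguished by their attributes.

After Phase 1, feedback makes the names available as input features. Two layers deliver to $v$ the name, the attribute and the neighbors' names of every other node. So $v$ recovers $P(g_i)$ and $K(g_i)$ up to isomorphism and runs the four-state system. No match is missed, since the public graph has no edges in Phase 1. All components have polynomial size. ∎

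The order of the exponent cannot be improved.

**Theorem 3 (Matching Upper Bound).** *Every dynamic system of size $S$ that is preserving on CDGs is computed exactly, for all horizons, by one CGNN of Boolean size $2^{O(N^2)}S$.*

*Proof.* We use a subset construction. Each node keeps a table indexed by the $2^{O(N^2)}$ pairs $(g,w)$. The entry at $(g,w)$ is defined exactly if some CDG ending in $g$ produces the observed trace at $w$. In that case, it holds the state of the system on one such input.

At time $0$, each pair $(g,w)$ with the observed code receives $f(s_{-1},h(g,w))$. At a later time, consider a pair $(g',w)$ with the observed code. Choose the first $g$ such that $(g,w)$ had a defined entry $s$ and one event leads from $g$ to $g'$. If there is one, the new entry is $f(s,h(g',w))$. All other entries are undefined. By induction, the table has the stated property.

The true input guarantees a defined entry. Applying $r$ to the first defined entry gives the value of $F$ on an input with the observed trace, which is correct by preservation. These operations have circuits of size $2^{O(N^2)}S$. ∎

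A stronger static encoder does not remove the exponential cost.

**Corollary 1 (Higher-Order Encoders).** *Fix $\kappa$, and allow the $\mathtt{SGNN}$ to be any encoder whose node embeddings are determined by the $\kappa$-dimensional WL colors. There is a four-state system of size $\mathrm{poly}(N)$, preserving on CDGs, and a distribution under which correctness with probability $2/3$ requires real size $2^{\Omega(N)}$.*

*Proof.* By [6], there are connected non-isomorphic graphs $A,B$ that $\kappa$-WL does not distinguish. Identify their node sets by a color-preserving bijection, and let $a$ be their order. Take a path $p_0\cdots p_\rho$ with $\rho=\Theta(N)$. Join each $p_j$, $j\ge1$, to all nodes of its own copy of $A$ or $B$.

The nodes $p_1,\dots,p_\rho$ are those of degree greater than $a$, and $p_0$ is the only node of degree one. So the $2^\rho$ choices are pairwise non-isomorphic and can be recognized and decoded in polynomial time. Let $\mathcal C$ be their closure under isomorphism, and use no probes.

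In the bijective pebble game [10], Duplicator combines the winning strategies on the individual copies with the identity elsewhere. Thus no node's $\kappa$-WL color depends on the choice before Phase 3. Lem. 5 applies, since its proof uses nothing else about the encoder. ∎

*Remark 1.* Feedback does not make every task cheap. If the probes in Thm. 2 are omitted, one equitable partition serves until Phase 3. By induction, the states of a feedback CGNN are constant on its classes and independent of $R$. The bound $Ns\ge M/50-3$ then holds for feedback CGNNs as well.

### 4.2 Streams of Polynomial Length

Thm. 2 forces a network to remember a long stream. We now allow size polynomial in $N+T$, so that the whole trace can be stored. The remaining difficulty is to evaluate the target from it.

**Definition 7 (Tractable Targets).** A family of targets, one for each $N$, is *tractable* if its members are preserving on CDGs and one algorithm computes $F(G,v)$ in time $\mathrm{poly}(N+T)$.

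The answer depends on a question about disjoint NP pairs that arises in cryptography [9].

**Theorem 4 (Characterization of Efficient Universality).** *The following statements are equivalent.*

1. *For every tractable $F$ and all $N,T$, a CGNN of Boolean size $\mathrm{poly}(N+T)$ computes $F$ on all CDGs of horizon $T$.*
2. *For every tractable $F$, all $N,T$ and every distribution on inputs of horizon $T$, a CGNN of Boolean size $\mathrm{poly}(N+T)$ is correct with probability at least $2/3$.*
3. *For all disjoint $A_0,A_1\in\mathrm{NP}$, there are polynomial-size circuits that output $0$ on $A_0$ and $1$ on $A_1$.*

*The polynomials in 1 and 2 depend only on $F$.*

*Proof.* The implication $1\Rightarrow2$ is immediate.

$3\Rightarrow1$: For $e\in\{0,1\}$, let $A_e$ consist of $1^N$ followed by the codes of a trace $\tau_v(G)$, where $G$ is a CDG with $F(G,v)=e$. These languages lie in NP, with witness $(G,v)$, and they are disjoint by preservation. The CGNN computes the codes by Lem. 2, stores them in a shift register, and uses the separating circuit as its readout.

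$2\Rightarrow3$: Fix disjoint $A_0,A_1\in\mathrm{NP}$. We construct streams whose colors prove that the graph contains a witness, without revealing it.

**I. Balancing constraints.** By the Cook–Levin theorem, a string $x$ yields in polynomial time a 3-CNF with a distinguished variable $\beta$. It has a satisfying assignment with $\beta=e$ exactly if $x\in A_e$. Replace each clause $\lambda_1\vee\lambda_2\vee\lambda_3$ by the triples
$$\{\neg\lambda_1,w_1,w_2\},\qquad\{\lambda_2,w_2,w_3\},\qquad\{\neg\lambda_3,w_3,w_4\}$$
with fresh variables. The clause holds if and only if the fresh variables can be set so that each triple contains exactly one true literal.

Add a variable $t$, and let $U$ be the set of all literals. Let $U_1,\dots,U_J$ list the pairs $\{w,\neg w\}$ for all variables $w$, and the triples with $t$ added. A vector $z\in\{\pm1\}^U$ *balances* a set if its sum over that set is zero. It is a *solution* if it balances every $U_j$. A solution balances $U$, and thus also every $U\setminus U_j$.

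Declare a literal $u$ true if $z_u=z_t$. This shows that a solution exists exactly if $x\in A_0\cup A_1$, and that any solution reveals which language contains $x$. By padding, we may assume that $|U|$ and $J$ are nondecreasing functions of $|x|$.

**II. The stream.** Put $c_0=z$. For $j\in[J]$, let $c_j$ be $+1$ on $U_j$ and $-1$ elsewhere. The start graph has the following nodes:

- one *element* for each $u\in U$;
- for each *layer* $j\in[J]_0$, two *left hubs* $a_j^\pm$, two *right hubs* $b_j^\pm$, and *middle nodes* $(j,u,\varepsilon)$ for $u\in U$ and $\varepsilon=\pm1$;
- for each position $i$ of $x$, a node with attribute $(i,x_i)$;
- a root $v$, adjacent to all other nodes.

The middle node $(j,u,\varepsilon)$ is adjacent to $u$, $a_j^\varepsilon$ and $b_j^{\varepsilon c_j(u)}$. Apart from the nodes for $x$, an attribute records only the role, the layer, and whether a hub is marked. Let $N$ be the number of nodes. It determines $|x|$, and at most $2N$ attribute values are needed. The CDG $G(x,z)$ has three stages.

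1. Mark $a_j^+$ and $b_j^+$ for all $j\in[J]$, one at a time. Call the resulting snapshot the *display*. Then remove these marks one at a time.
2. Mark $a_0^+$, and keep this mark.
3. For $j=1,\dots,J$, mark $a_j^+$ and $b_j^+$, call the resulting snapshot *test $j$*, and remove these two marks.

When a left and a right hub of layer $j$ are marked, an element is *$j$-selected* if one of its middle neighbors in that layer is adjacent to both. An element *points to* a right hub of layer $0$ if one of its middle neighbors in that layer is adjacent to this hub and to the marked left hub. In $G(x,z)$, the $j$-selected elements form $U_j$, and $u$ points to $b_0^{z_u}$.

**III. The target.** Call an arbitrary input $(G,v)$ with the same $N$ and the same horizon *admissible for $x$* if the following conditions hold.

- **(A1)** In each snapshot, $v$ has the root attribute and degree $N-1$, and the multiset of attributes is the one prescribed above.
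- **(A2)** In each snapshot and each layer, every middle node is adjacent to exactly one left and one right hub of the layer. Every element has exactly two middle neighbors in the layer, and every marked hub of the layer is adjacent to exactly one of the two.
- **(A3)** In the display, the multiset of the sets $\{j:u\text{ is }j\text{-selected}\}$ over all elements $u$ equals the multiset of the sets $\{j:u\in U_j\}$ over $u\in U$.
- **(A4)** In test $j$, each right hub of layer $0$ is pointed to by half of the $j$-selected elements and by half of the other elements.

If $z$ is a solution, then $(G(x,z),v)$ is admissible. Define $F(G,v)=1$ if and only if $(G,v)$ is admissible for some $x\in A_1$.

The trace determines whether (A1) holds, and for which $x$. Under (A1), it lists the unfolding trees of all nodes in each snapshot, and each marked hub has a unique attribute. Conditions (A2) and (A3) can be read from the trees of the middle nodes and the elements. Given (A2), the numbers in (A4) are counts of walks from a right hub through a middle node to an element, so they can be read from the trees of these hubs. Thus $F$ is preserving.

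**IV. The target is tractable.** Admissibility can be checked in polynomial time. It suffices to extract a solution from any admissible CDG.

By (A1), consecutive attribute multisets differ by the marking or unmarking of one hub. This change uses up the event. Hence edges and roles never change, and the marked left hub of layer $0$ is the same node in all tests. By (A2), each element points to exactly one right hub. This defines a single sign vector $z$ for all tests.

Using (A3), identify the elements with $U$ so that the $j$-selected set in the display is $U_j$ for every $j$. By (A2) in the display, the two middle neighbors of an element in layer $j\ge1$ have different left hubs and different right hubs. Whichever hubs of that layer are marked in test $j$, the selected set is therefore $U_j$ or $U\setminus U_j$. By (A4), $z$ balances $U_j$. So $z$ is a solution, and it tells us whether $x\in A_1$.

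**V. Simulation without a solution.** Let $z$ be a solution. We replace it in each snapshot of $G(x,z)$ by a vector that is easy to find.

Before Stage 2, use the following classes: the two left hubs of layer $0$, its two right hubs, each pair $\{(0,u,+1),(0,u,-1)\}$, and singletons otherwise. Every hub of layer $0$ has exactly one neighbor in each middle pair. So the partition is equitable, with the same parameters for every sign vector. We replace $z$ by the all-ones vector.

In a later snapshot, choose $j\in[J]$ such that all marks outside layer $0$ lie in layer $j$. Call $U_j$ and $U\setminus U_j$ the two *sides*, and use the following classes:

- the two sides;
- in layers $0$ and $j$, the middle nodes grouped by the side of $u$ and by $\varepsilon$;
- in every other layer, the middle nodes grouped by the side of $u$, the pair of left hubs, and the pair of right hubs;
- the pair of right hubs of layer $0$;
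- singletons for all remaining nodes.

In layer $j$, the vector $c_j$ is constant on each side. In the layers other than $0$ and $j$, each hub has one middle neighbor per element. The only neighbor counts that involve $z$ are those of the hubs $b_0^\delta$ in the middle class given by a side $Y$ and a sign $\varepsilon$. They equal
$$|\{u\in Y:\varepsilon z_u=\delta\}|=|Y|/2.$$
Hence the partition is equitable, with the same parameters for every vector that balances both sides. Both sides have even size, so we can write down such a vector and use it in place of $z$.

We obtain a DDG $\hat G(x)$ that is computable from $x$ in polynomial time. By Lem. 1, every node has the same embeddings in $\hat G(x)$ as in $G(x,z)$. Every CGNN therefore gives the same output on both.

**VI. The separating circuits.** Fix a length $\ell$ and a solution $z_x$ for each $x\in A_0\cup A_1$ of that length. Any distribution on these strings induces a distribution on the inputs $(G(x,z_x),v)$. Statement 2 provides a CGNN for it. Running this CGNN on $\hat G(x)$ gives a circuit of size $\mathrm{poly}(\ell)$ that separates $A_0$ from $A_1$ with probability at least $2/3$.

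By the minimax theorem, there is a distribution on circuits of this size that is correct with probability at least $2/3$ on each single string. By Hoeffding's inequality and a union bound, some majority of $O(\ell)$ such circuits is correct on all of them. ∎

Statement 3 implies $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$, and hence polynomial-size circuits for factoring. Its failure implies $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, so refuting Statement 1 unconditionally would prove a circuit lower bound for NP.

This obstruction comes from the order of the two components of a CGNN. A *time-then-graph* network [7] first encodes the history of every node and every edge, and then applies a static GNN to these encodings.

**Proposition 1 (Reversing the Order).** *Every tractable target is computed exactly on all CDGs of horizon $T$ by a time-then-graph network of Boolean size $\mathrm{poly}(N+T)$.*

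*Proof.* Label each node of $[N]$, and each edge that is ever present, with its full history. Apply Lem. 2 at $v$, and read the labels of the resulting graph as histories. Every edge in it has a label and endpoint labels that occur together in the input, so the histories describe a DDG $\hat G$.

No label occurs more often than before. Hence at most one item changes in each step, and $\hat G$ is a CDG. The unfolding tree with history labels determines the trace, so $\tau_1(\hat G)=\tau_v(G)$. The readout evaluates $F(\hat G,1)=F(G,v)$. ∎

## 5 Discussion and Conclusion

The approximation theorems for discrete and continuous time have nearly the same statement, but very different costs. Preservation on event streams is the weaker requirement, so the continuous-time theorem covers more targets. Among them are four-state systems that need networks of size $2^{\Theta(N^2)}$. The one-dimensional state of [3] is compatible with this bound, because the cost then lies in the update function or the readout. On short streams, polynomial size is insufficient unless factoring has polynomial-size circuits.

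For the design of temporal GNNs, these results show that letting history enter message passing matters even for targets a CGNN can already express. State feedback can save an exponential factor. Time-then-graph networks compute all tractable targets with size polynomial in the length of the stream.

Our bounds are worst-case statements about constructed targets, and they use structured start graphs. We do not know how often such costs arise in applications. It also remains open how the cost changes between the two settings when a bounded number of events may share a timestamp.
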